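# How Many Byzantine Agents Can a Gradient Filter Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Byzantine agents a gradient filter can tolerate in distributed linear regression, and more generally in smooth convex optimization with redundant costs. Up to $f$ of $n$ agents are faulty, and $\kappa$ is the condition number in the model of Gupta and Vaidya. In terms of $\kappa$, the known guarantees for filters reach $f/n<1/(1+\kappa)$. We show that dividing the cap of their norm-cap filter by four raises the tolerable fraction to $4/(8+\kappa)$ for $\kappa\ge4$, and to $1/(1+\sqrt\kappa)$ for $\kappa\le4$. The computational cost is unchanged, convergence is linear, and bounded delays and noise are allowed. We then determine the limits of filtering: i) as the number of agents and the dimension grow, these fractions are optimal among all filters that weight gradients by their norms, ii) no filter of any kind guarantees a descent direction beyond $f/n=4/\kappa+O(1/\kappa^2)$, and iii) in the plane, the optimal threshold over all filters is found exactly. In particular, every faulty minority can be filtered in the plane if and only if $\kappa<7+4\sqrt3$.

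## 1 Introduction

A server wishes to learn a parameter $w^*\in\mathbb R^d$ from $n$ agents. Each honest agent $i$ holds data satisfying $Y_i=X_iw^*$, while up to $f$ unidentified agents are Byzantine and may report anything. In each iteration the server collects one gradient from every agent, combines the reports using a *gradient filter*, and moves against the result.

Gupta and Vaidya [1] proposed filters that need only the norms of the reports. Their guarantees depend on $\kappa=\mu/\gamma$, where $\mu$ is the smoothness constant of one honest cost and $\gamma$ is the strong convexity constant of the average of any $n-2f$ honest costs. They proved that discarding the $f$ longest reports works when $f/n<1/(2+\kappa)$. They stated, deferring the proof, that capping these reports works when $f/n<1/(2+\kappa-1/\kappa)$. They also suggested informally that normalizing all reports might do better.

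Both bounds are about $1/\kappa$ for large $\kappa$, and there is an apparent reason. An honest agent is only guaranteed to pull towards $w^*$ with average strength $\gamma$, whereas a faulty agent can push away with strength $\mu$ without looking unusual. We ask whether this is the true limit of filtering and, if it is not, which filter is best. The true limit turns out to be four times larger, and changing one constant in the norm-cap filter attains it.

## 2 Summary of Contributions

For $1\le f<n/2$, define

$$
\kappa^*=\begin{cases}\dfrac{4(n-2f)}{f}, & n\ge 3f,\\[2mm] \left(\dfrac{n-f}{f}\right)^2, & n\le 3f.\end{cases}\tag{1}
$$

The condition $\kappa<\kappa^*$ is equivalent to

$$
\frac fn<\frac{4}{8+\kappa}\quad\text{if }\kappa\ge4,\qquad\qquad \frac fn<\frac1{1+\sqrt\kappa}\quad\text{if }\kappa\le4 .
$$

1. The *quarter-cap filter* converges linearly whenever $\kappa<\kappa^*$, and is stable under delays and noise (Theorems 1 and 2).
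2. In high dimension, no norm based filter improves on $\kappa^*$ by more than a factor $j/(j-1)$, where $j=\min\{f,n-2f\}$ (Theorem 3).
3. In every dimension $d\ge2$, no filter guarantees descent once $\kappa$ reaches an explicit number $\kappa^\circ$, and $\kappa^\circ/\kappa^*\to1$ as $f/n\to0$. If also $n\ge3f$, every continuous symmetric filter that respects unanimous reports can be halted forever at a wrong point (Theorem 4).
4. For $d=2$, the number $\kappa^\circ$ is the exact threshold (Theorem 5).

## 3 Related Work

The closest work falls into three groups:

1. Filters for redundant costs.
2. Breakdown points of robust aggregation.
3. Sparse recovery and topological social choice.

### 3.1 Filters for redundant costs

The filters of [1] were studied further under the names comparative gradient clipping [2] and comparative gradient elimination [3]. The best sufficient condition known to us in this line of work is $f/n<1/(1+\mu/\lambda)$, where $\lambda\ge\gamma$ is the strong convexity constant for averages of $n-f$ honest costs. Given only $\kappa$, this reads $f/n<1/(1+\kappa)$. Our threshold is strictly larger for every $\kappa>1$, and our filter also retains the guarantee in terms of $\lambda$ (Section 7.1).

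A server that receives the entire cost functions and searches over subsets of agents can tolerate any $f<n/2$ [2]. Our impossibility results therefore concern filters, and not arbitrary algorithms.

### 3.2 Breakdown points of robust aggregation

Allouah et al. [4] establish the breakdown point $1/(2+B^2)$ under $(G,B)$-gradient dissimilarity. Our assumptions imply dissimilarity with $G=0$ and $B^2=\kappa-1$, so an analysis through that model again stops at $1/(1+\kappa)$. Passing this value requires the redundancy of the costs. Adaptive clipping [5] and sums of normalized gradients [6] have also been analyzed under heterogeneity assumptions. Karimireddy, He and Jaggi [7] prove a lower bound for permutation invariant methods that relies on stochastic gradient noise. Our lower bounds hold with exact gradients.

### 3.3 Sparse recovery and topological social choice

When every agent has one data point of unit length, the sum of normalized gradients is a subgradient of the $\ell_1$ loss. A factor four appears in the sufficient condition of Kashin and Temlyakov [8] for $\ell_1$ recovery. The main estimate in our Lemma 1 is a clipped version of the related inequality between the $\ell_1$ norm of a vector and the $\ell_2$ norm of its tail [9, Theorem 2.5].

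Obstructing a continuous symmetric aggregation rule through the divisibility of a degree is an idea of Eckmann [10] and Chichilnisky [11]. We apply it to a sphere of regression instances.

## Paper Organization

Sections 4 and 5 give the notation and the model. Section 6 describes the filter, and Section 7 analyzes it. Section 8 presents the limits of filtering. Section 9 evaluates the bounds on two examples, and Section 10 concludes. All proofs are in the Appendix.

## 4 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $[\,\cdot\,]_{\mathcal W}$ for projection onto a closed convex set $\mathcal W$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $\lambda_{\min}(A)$ is the least eigenvalue of $A$. Throughout,

$$1\le f<n/2,\qquad m=n-2f .$$

## 5 Optimization Framework

Let $\mathcal H$ be the set of honest agents, with $|\mathcal H|\ge n-f$. Agent $i\in\mathcal H$ has a differentiable cost $C_i:\mathbb R^d\to\mathbb R$. We use two assumptions from [1], where they are labelled (A2) and (A5).

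**(A1) Smooth convex costs with a common minimizer.** Each $C_i$, $i\in\mathcal H$, is convex, has a $\mu$-Lipschitz gradient, and is minimized at $w^*$.

**(A2) Uniform redundancy.** For every $S\subseteq\mathcal H$ with $|S|=m$, the average $\frac1m\sum_{i\in S}C_i$ is $\gamma$-strongly convex.

Here $0<\gamma\le\mu$ and $\kappa=\mu/\gamma$. Assumption (A1) implies the standard co-coercivity inequality [12, Theorem 2.1.5]

$$
\|\nabla C_i(w)\|^2\le\mu\,\langle\nabla C_i(w),\,w-w^*\rangle.\tag{2}
$$

A *filter* is a map $F:(\mathbb R^d)^n\to\mathbb R^d$, which may depend on $n,f,\mu,\gamma$. Let $\mathcal W$ be a closed convex set containing $w^*$ and the initial estimate $w^0$. Given the list of reports $g^t=(g^t_1,\dots,g^t_n)$, the server sets

$$
w^{t+1}=\big[\,w^t-\eta_t\,F(g^t)\,\big]_{\mathcal W}.\tag{3}
$$

Call a pair $(e,g)$ *admissible* if, for some honest set and costs satisfying (A1)–(A2), we have $g_i=\nabla C_i(w^*+e)$ for all honest $i$. Thus $g$ is a list that the server might receive when its error is $e$.

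- $F$ is a *descent filter* if $\langle F(g),e\rangle>0$ for every admissible pair with $e\ne0$. This says that a small enough step against $F(g)$ always reduces the error, and it is the property behind the convergence proofs in [1].
- $F$ *stalls* if $F(g)=0$ for some admissible pair with $e\neq0$. If the server starts at $w^*+e$ and the faulty agents repeat their reports, then (3) never moves, whatever the step-sizes.

### 5.1 Least Squared-Error Distributed Linear Regression

In regression, $C_i(w)=\frac12\|Y_i-X_iw\|^2$, so $\nabla C_i(w^*+e)=X_i^TX_ie$. This special case already produces every admissible pair.

**Claim 1.** *A pair $(e,g)$ is admissible if and only if there are a set $\mathcal H$ of $n-f$ agents and symmetric matrices $A_i$, $i\in\mathcal H$, such that $A_ie=g_i$ and*

$$
0\preceq A_i\preceq\mu I,\qquad \frac1m\sum_{i\in S}A_i\succeq\gamma I\quad\text{for all }S\subseteq\mathcal H,\ |S|=m.\tag{4}
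$$

*Every admissible pair arises from a noiseless regression problem.*

*Proof.* See Appendix A.1.

## 6 Algorithm: Gradient Descent with Quarter-Cap Filtering

For a list $g$, let $r(g)$ be the $(f+1)$-th largest of the norms $\|g_1\|,\dots,\|g_n\|$. For $0<\theta\le1$, define

$$
\tau=\theta\,r(g),\qquad \hat g_i=\frac{\tau}{\max\{\tau,\|g_i\|\}}\,g_i,\qquad F_\theta(g)=\sum_{i=1}^n\hat g_i,\tag{5}
$$

with $\hat g_i=0$ if $\tau=0$. The filter $F_1$ is the norm-cap filter of [1]. We call $F_{1/4}$ the *quarter-cap filter*. An iteration has two steps.

- **S1:** The server collects the reports $g^t$ and computes $\tau=r(g^t)/4$.
- **S2:** It shortens every report longer than $\tau$ to length $\tau$, adds up all $n$ vectors, and applies (3).

### 6.1 Computational Complexity

The filter takes $O(n(d+\log n))$ time, as in [1]. It needs to know $f$, but neither $\mu$ nor $\gamma$.

### 6.2 Intuition

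Take $\mu=\|e\|=1$, and let $a_i=\langle g_i,e\rangle$ be the useful part of an honest gradient. By (2), $\|g_i\|\le\sqrt{a_i}$, so a gradient with a small useful part must be short. After normalization its useful part is at least $\sqrt{a_i}$, while a faulty agent can cancel at most $1$.

By (A2), the $a_i$ sum to at least $m/\kappa$ even after the $f$ largest are deleted. For $n\ge3f$, this constraint makes $\sum_i\sqrt{a_i}$ smallest when $2f$ of the $a_i$ are equal and the rest vanish. The sum is then $2\sqrt{mf/\kappa}$, which exceeds $f$ exactly when $\kappa<4m/f$.

Normalization is discontinuous at zero, and it can amplify noise in a nearly vanishing gradient to full size. The quarter cap obtains the same threshold with a Lipschitz filter.

## 7 Convergence Analysis

All the convergence results follow from one estimate. We may take $|\mathcal H|=n-f$, by regarding any further honest agents as faulty.

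**Lemma 1.** *Let $(e,g)$ be admissible with $e\ne0$. With the notation of (5), let $D=\sum_{i\in\mathcal H}\langle\hat g_i,e\rangle$. Then*

*(a)* $\gamma\|e\|\le r(g)\le\mu\|e\|$;

*(b)* $D\ge\theta\,m\gamma\|e\|^2$;

*(c)* $D\ge\sigma f\tau\|e\|$, *where* $\displaystyle\sigma=\min\Big\{\sqrt{\kappa^*/\kappa},\ \frac{n-f}{\theta\kappa f}\Big\}$.

*If $\kappa<\kappa^*$ and $\theta\le1/4$, then $\sigma=\sqrt{\kappa^*/\kappa}>1$.*

*Proof.* See Appendix A.2.

The faulty agents can cancel at most $f\tau\|e\|$ of $D$. Part (c) therefore gives descent whenever $\sigma>1$.

### 7.1 Convergence With Full Synchronism

In this subsection, $g_i^t=\nabla C_i(w^t)$ for every honest $i$.

**Theorem 1.** *Assume (A1)–(A2) and $\kappa<\kappa^*$, and let $\delta=1-\sqrt{\kappa/\kappa^*}$. The quarter-cap filter is a descent filter. For a constant step-size $0<\eta\le 4\delta/(5n\mu)$,*

$$
\|w^{t+1}-w^*\|^2\le\Big(1-\frac{\eta\,\delta\,m\gamma}{4}\Big)\|w^t-w^*\|^2\qquad\text{for all }t\ge0 .
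$$

*Proof.* See Appendix A.3.

At the largest permitted step-size the factor is $1-\delta^2m/(5n\kappa)$. If $\delta$ and $m/n$ are bounded below, then $O(\kappa\log(1/\epsilon))$ iterations give relative error $\epsilon$. The corresponding bound from [1, Theorem 3] is of order $\kappa^2\log(1/\epsilon)$.

The earlier guarantee in terms of $\lambda$ is retained. If averages of $n-f$ honest costs are $\lambda$-strongly convex, then Lemma 1(c) also holds with $\sigma=(n-f)\lambda/(f\mu)$, as shown in Appendix A.2. When $f/n<1/(1+\mu/\lambda)$ this $\sigma$ exceeds one, and the proofs of Theorems 1 and 2 apply with $\delta=1-1/\sigma$.

Lemma 1 also settles the two statements left unproved in [1].

**Corollary 1.** *Assume (A1)–(A2).*

*(a) The norm-cap filter converges to $w^*$ if $f/n<1/(1+\kappa)$.*

*(b) The normalizing filter $F(g)=r(g)\sum_{i:\,g_i\ne0}g_i/\|g_i\|$ converges to $w^*$ if $\kappa<\kappa^*$.*

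*Both statements hold for all sufficiently small constant step-sizes, and for positive step-sizes with $\eta_t\to0$ and $\sum_t\eta_t=\infty$.*

*Proof.* See Appendix A.4.

Part (a) implies Theorem 5 of [1] and recovers the known condition of Section 3.1. Part (b) confirms the suggestion in [1, Section 8.1].

No constant larger than $1/4$ gives Theorem 1 for all $n$ and $f$. To see this, let $d=1$ and $f\ge2$. Give one honest agent curvature $\mu$ and the others curvature $\gamma$, and let the faulty agents report $-\mu e$. Then $r(g)=\mu|e|$ and

$$F_\theta(g)\,e\le\big((n-f-1)\gamma-(f-1)\theta\mu\big)e^2 .$$

Descent thus requires $\kappa<(n-f-1)/(\theta(f-1))$. For fixed $\theta>1/4$, this is below $\kappa^*$ once $f$ and $n/f$ are large.

### 7.2 Convergence With Partial Asynchronism and Noise

**(A3) Bounded delays and noise.** For every honest $i$ and every $t$, there is an integer $0\le s\le\min\{t,t_o\}$ such that $\|g_i^t-\nabla C_i(w^{t-s})\|\le\Delta$.

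**Theorem 2.** *Assume (A1)–(A3) and $\kappa<\kappa^*$. Let $\delta$ and $\eta$ be as in Theorem 1, and suppose also that $\eta\,t_o\le\delta m\gamma/(5n^2\mu^2)$. Then the quarter-cap filter gives*

$$
\|w^t-w^*\|\le\Big(1-\frac{\eta\,\delta\,m\gamma}{16}\Big)^{t/(2t_o+1)}\|w^0-w^*\|+\frac{21\,n\,\Delta}{\delta\,m\gamma}.
$$

*Proof.* See Appendix A.5.

Thus delays affect the speed and noise affects the final accuracy, but neither reduces the number of tolerable faults.

## 8 Limits of Gradient Filtering

### 8.1 Norm Based Filters

A filter is *norm based* if

$$F(g)=\sum_{i=1}^n\varphi_i\big(\|g_1\|,\dots,\|g_n\|\big)\,g_i$$

for arbitrary real functions $\varphi_i$. This class contains all three filters of [1], and every rule that discards or clips reports at thresholds computed from their norms and then adds them.

**Theorem 3.** *Let $j=\min\{f,m\}\ge2$ and $d\ge2f$. If*

$$\kappa\ge\frac{j}{j-1}\,\kappa^*,$$

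*then no norm based filter is a descent filter. Moreover, every norm based filter that gives equal weights to reports of equal norm stalls.*

*Proof.* See Appendix A.6.

For fixed $f/n$, the factor $j/(j-1)$ tends to one as $n$ grows. Both branches of (1) are therefore optimal for norm based filters.

### 8.2 Arbitrary Filters

A general filter may also inspect the directions of the reports. Let $x=\min\{1,f/m\}$, and define $\kappa^\circ$ by

$$
\frac1{\kappa^\circ}=\max_{0\le a\le1/4}\lambda_{\min}\big(M_x(a)\big),\qquad
M_x(a)=\begin{pmatrix}xa&\sqrt3\,xa\\[1mm] \sqrt3\,xa&1-\dfrac{3xa^2}{1-a}\end{pmatrix}.\tag{6}
$$

**Claim 2.** *The number $\kappa^\circ$ is a nonincreasing function of $f/n$. It equals $7+4\sqrt3$ when $n\le3f$. When $n>3f$,*

$$\kappa^*\le\kappa^\circ\le\frac{n-2f}{n-3f}\,\kappa^* .$$

*Proof.* See Appendix A.7.

**Theorem 4.** *Let $d\ge2$ and $\kappa\ge\kappa^\circ$.*

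*(a) There is no descent filter.*

*(b) Let $n\ge3f$. Suppose that $F$ is continuous, is invariant under permutations of the agents, and satisfies $\langle F(v,\dots,v),v\rangle>0$ for all $v\ne0$. Then $F$ stalls.*

*Proof.* See Appendix A.8.

The obstruction consists of three groups of agents whose reports are $120^\circ$ apart, where any one group could be the faulty one. Part (b) does not assume rotational symmetry of the filter. It applies, for example, to the coordinate-wise median and the coordinate-wise trimmed mean.

Claim 2 gives $\kappa^\circ\le4/(x(1-x))$ for $x<1$, and hence $\kappa^\circ\le16$ for $x\ge1/2$. So for $\kappa\ge16$, a descent filter can exist only if $x<1/2$ and $x(1-x)<4/\kappa$. Together with Theorem 1, this shows that in every dimension $d\ge2$ the largest fraction of faults admitting a descent filter is

$$\frac4\kappa+O\Big(\frac1{\kappa^2}\Big).$$

Unlimited computation on the reports can improve on the quarter cap only in the second-order term.

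### 8.3 The Exact Threshold in the Plane

**Theorem 5.** *Let $d=2$. A descent filter exists if and only if $\kappa<\kappa^\circ$. In that case there is one for which (3), with synchronous exact honest reports and $\eta_t=1$, converges linearly to $w^*$.*

*Proof.* See Appendix A.9.

By Claim 2, the planar problem has an abrupt transition at $\kappa=7+4\sqrt3\approx13.93$. Below this value a descent filter exists for every $f<n/2$. From this value on, none exists for $f\ge n/3$. We make no efficiency claim for the filter in Theorem 5.

## 9 Numerical Example

The table evaluates the bounds for $n=1000$ and $\kappa=50$.

| Statement | Number of faults |
|---|---|
| Norm filtering converges [1] | $f\le19$ |
| Norm-cap filtering converges (Corollary 1) | $f\le19$ |
| Quarter-cap filtering converges (Theorem 1) | $f\le68$ |
| No norm based descent filter, $d\ge140$ (Theorem 3) | $f=70$ |
| No descent filter at all, $d\ge2$ (Theorem 4, Claim 2) | $f\ge75$ |

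The example in [1] has $n=6$, $f=1$ and $d=2$. At this size, the guarantee for norm filtering requires $\kappa<4$. The quarter cap works for $\kappa<16$, and no descent filter exists for $\kappa\ge64/3$.

## 10 Conclusion

For ill-conditioned problems, capping at one quarter of the $(f+1)$-th largest norm tolerates about four times as many Byzantine agents as capping at that norm itself. The resulting fraction is optimal among norm based filters for every condition number, and is optimal to leading order among all descent filters.

Two questions remain open. The exact threshold for arbitrary filters in dimension $d\ge3$ is only shown to lie between $\kappa^*$ and $\kappa^\circ$. Also, for filters not covered by the stalling statements of Theorems 3 and 4, we rule out guaranteed descent but not eventual convergence along a non-monotone path.

## A Appendix: Proofs

### A.1 Proof of Claim 1

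Given matrices satisfying (4), take $X_i=A_i^{1/2}$ and $Y_i=X_iw^*$. The resulting regression costs satisfy (A1)–(A2), and their gradients at $w^*+e$ are $A_ie$.

Conversely, let $(e,g)$ be admissible, and keep exactly $n-f$ honest agents. Convolve their costs with a common smooth probability density supported in a ball of radius $\epsilon$ about the origin. Call the results $C_i^\epsilon$. Convolution preserves convexity, the Lipschitz constant of the gradients, and (A2). Hence the matrices

$$A_i^\epsilon=\int_0^1\nabla^2C_i^\epsilon(w^*+se)\,ds$$

satisfy (4). Moreover, $A_i^\epsilon e=\nabla C_i^\epsilon(w^*+e)-\nabla C_i^\epsilon(w^*)\to g_i$ as $\epsilon\to0$. The tuples satisfying (4) form a compact set, so a subsequential limit has the required properties. ∎

### A.2 Proof of Lemma 1

**(a)** One of the $f+1$ longest reports is honest, so $r(g)\le\mu\|e\|$. The $n-f$ shortest reports include those of a set $S_0$ of $m$ honest agents. By (A2),

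$$m\gamma\|e\|^2\le\sum_{i\in S_0}\langle g_i,e\rangle\le m\,r(g)\|e\|.$$

**(b)** For $i\in S_0$ we have $\|g_i\|\le r(g)$, so the scaling factor in (5) is at least $\theta$. The other honest agents contribute nonnegative terms to $D$, by (2). The first inequality in the display above now gives (b).

**(c)** For $i\in\mathcal H$, put $a_i=\langle g_i,e\rangle/(\mu\|e\|^2)\in[0,1]$. By (2), $\|g_i\|\le\mu\|e\|\sqrt{a_i}$. By (a), $\tau\le\theta\mu\|e\|$. Therefore

$$
\langle\hat g_i,e\rangle\ge\tau\|e\|\,\psi(a_i),\qquad\text{where }\ \psi(a)=\frac{a}{\max\{\theta,\sqrt a\}}.\tag{7}
$$

Let $s$ be the $m$-th smallest of the $m+f$ numbers $a_i$. By (A2), the $m$ smallest sum to at least $m/\kappa$, so $s\ge1/\kappa$. Each of them satisfies $\psi(a_i)\ge a_i/\max\{\theta,\sqrt s\}$. Each of the other $f$ satisfies $\psi(a_i)\ge\psi(s)$, since $\psi$ is increasing. Thus

$$
\frac{D}{\tau\|e\|}\ge\frac{m/\kappa+fs}{\max\{\theta,\sqrt s\}}.\tag{8}
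$$

There are three cases.

- If $\sqrt s\le\theta$, the right side of (8) is at least $(m+f)/(\theta\kappa)=(n-f)/(\theta\kappa)$.
- If $\sqrt s>\theta$ and $m\ge f$, it equals $m/(\kappa\sqrt s)+f\sqrt s$. This is at least $2\sqrt{mf/\kappa}=f\sqrt{\kappa^*/\kappa}$.
- If $\sqrt s>\theta$ and $m<f$, the same expression is increasing for $s\ge m/(f\kappa)$. Since $s\ge1/\kappa>m/(f\kappa)$, it is at least its value at $1/\kappa$. That value is $(m+f)/\sqrt\kappa=f\sqrt{\kappa^*/\kappa}$.

This proves (c).

Both branches of (1) satisfy $\kappa^*\le4(n-f)/f$. So if $\theta\le1/4$ and $\kappa<\kappa^*$, then

$$\frac{n-f}{\theta\kappa f}\ge\frac{\kappa^*}{\kappa}>\sqrt{\frac{\kappa^*}{\kappa}}>1,$$

which is the last assertion of the lemma.

For the variant used in Section 7.1, note that $\psi(a)\ge a$ on $[0,1]$. If the average honest cost is $\lambda$-strongly convex, then (7) gives $D\ge\tau\|e\|\sum_ia_i\ge\tau\|e\|(n-f)\lambda/\mu$. ∎

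### A.3 Proof of Theorem 1

Let $(e,g)$ be admissible, and write $F=F_{1/4}(g)$. If $e=0$, then at least $n-f$ reports vanish, so $r(g)=0$ and $F=0$.

Let $e\ne0$. By Lemma 1(c), $f\tau\|e\|\le(1-\delta)D$. Every clipped report has norm at most $\tau$, so

$$
\langle F,e\rangle\ge D-f\tau\|e\|\ge\delta D>0.\tag{9}
$$

For honest $i$, the vector $\hat g_i$ is $g_i$ multiplied by a number in $[0,1]$. Hence (2) gives $\|\hat g_i\|^2\le\mu\langle\hat g_i,e\rangle$. The squared norms of the $f$ other clipped reports sum to at most $f\tau^2\le f\tau\mu\|e\|/4\le\mu D/4$. Therefore

$$
\|F\|^2\le n\sum_{i=1}^n\|\hat g_i\|^2\le\tfrac54\,n\mu D.\tag{10}
$$

From (9), (10), the bound on $\eta$ and Lemma 1(b),

$$
\|e-\eta F\|^2\le\|e\|^2-\eta\big(2\delta-\tfrac54n\mu\eta\big)D\le\|e\|^2-\eta\delta D\le\Big(1-\frac{\eta\delta m\gamma}4\Big)\|e\|^2.\tag{11}
$$

Take $e=w^t-w^*$. Projection onto $\mathcal W$ does not increase the distance to $w^*$, so the theorem follows. ∎

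### A.4 Proof of Corollary 1

Both filters vanish when $e=0$, so let $(e,g)$ be admissible with $e\neq0$.

In case (a) we have $\kappa<(n-f)/f<\kappa^*$, so Lemma 1 with $\theta=1$ has $\sigma>1$. In case (b), the value of the filter at $g$ equals $F_\theta(g)/\theta$ for all sufficiently small $\theta$, and Lemma 1 again has $\sigma>1$. In both cases, parts (a) and (c) of that lemma give

$$\langle F(g),e\rangle\ge(\sigma-1)f\,r(g)\|e\|\ge(\sigma-1)f\gamma\|e\|^2,\qquad\|F(g)\|\le n\,r(g)\le n\mu\|e\|.$$

Each iteration therefore multiplies the squared error by at most $1-2\eta_t(\sigma-1)f\gamma+\eta_t^2n^2\mu^2$. Once $\eta_t\le(\sigma-1)f\gamma/(n\mu)^2$, this factor is at most $\exp(-\eta_t(\sigma-1)f\gamma)$. Convergence follows under either step-size rule. ∎

### A.5 Proof of Theorem 2

Write $F=F_{1/4}$. The vector $\hat g_i$ is the projection of $g_i$ onto the ball of radius $\tau$, so it is $1$-Lipschitz in $g_i$ and $1$-Lipschitz in $\tau$. Also, $|r(g)-r(g')|\le\max_i\|g_i-g_i'\|$. Hence

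$$
\|F(g)-F(g')\|\le\tfrac54\,n\max_i\|g_i-g_i'\|.\tag{12}
$$

Put $e^t=w^t-w^*$ and $c=\delta m\gamma/8$, and define

$$\Delta_t=\max_{i\in\mathcal H}\|g_i^t-\nabla C_i(w^t)\|,\qquad E_t=\max\big\{\|e^k\|:\ \max\{0,t-2t_o\}\le k\le t\big\}.$$

Replacing the honest entries of $g^t$ by $\nabla C_i(w^t)$ gives a list that is admissible with error $e^t$. By (11), (12) and the inequality $\sqrt{1-2\eta c}\le1-\eta c$,

$$
\|e^{t+1}\|\le(1-\eta c)\|e^t\|+\tfrac54\,\eta n\Delta_t.\tag{13}
$$

Let $\max\{0,t-t_o\}\le k<t$. Every honest report at time $k$ has norm at most $\mu E_t+\Delta$, and so $r(g^k)\le\mu E_t+\Delta$. It follows that $\|w^{k+1}-w^k\|\le\eta n(\mu E_t+\Delta)/4$. By (A3),

$$\Delta_t\le\Delta+\frac{\mu t_o\eta n}{4}(\mu E_t+\Delta)\le\frac{21}{20}\Delta+\frac{2c}{5n}E_t .$$

The last step uses $\mu t_o\eta n/4\le2c/(5n\mu)\le1/20$. Substituting in (13) gives

$$\|e^{t+1}\|\le qE_t+(1-q)R,\qquad q=1-\frac{\eta c}2,\qquad R=\frac{21\,n\Delta}{\delta m\gamma}.$$

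We prove $\|e^t\|\le q^{t/(2t_o+1)}\|e^0\|+R$ by induction. It holds at $t=0$. If it holds up to time $t$, then $E_t\le q^{(t-2t_o)/(2t_o+1)}\|e^0\|+R$, and the preceding display gives it at time $t+1$. ∎

### A.6 Proof of Theorem 3

Put $k=f+j$, $c=f/k$ and $s=\sqrt{1-c^2}$. Then $k\le2f\le d$ and $f+k\le n$. In both branches of (1),

$$\kappa^*=\frac{m}{c^2j}.\tag{14}$$

**The reports.** We first fix their norms. The first $f+k$ agents, called *active*, will report vectors of norm $\mu c$. The others, called *idle*, will report zero. This determines the weights $\varphi_i$. Let the faulty set $\mathcal B$ consist of $f$ active agents with the largest weights, and let $\mathcal A$ be the set of the other $k$ active agents.

Fix a unit vector $e$. Choose unit vectors $v_i\perp e$, $i\in\mathcal A$, forming a regular simplex. They sum to zero and have pairwise inner products $-1/(k-1)$. For honest $i$, define

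$$A_i=\mu(I-p_ip_i^T),\qquad p_i=\begin{cases}se-cv_i,&i\in\mathcal A,\\ e,&i\text{ idle}.\end{cases}$$

Each $p_i$ is a unit vector, so $0\preceq A_i\preceq\mu I$. Idle agents report $A_ie=0$, and agents in $\mathcal A$ report $A_ie=\mu c\,(ce+sv_i)$. Let the faulty agents report $-\mu c\,e$. All the norms are as prescribed.

**Redundancy.** Let $S$ be a set of $m$ honest agents, of which $\ell$ are active. Since $S$ omits exactly $f$ honest agents, $\ell\ge k-f=j$.

The largest eigenvalue of $\sum_{i\in S}p_ip_i^T$ equals that of the Gram matrix

$$G=\big(\langle p_i,p_{i'}\rangle\big)_{i,i'\in S}=qq^T+c^2V.$$

Here $q_i=s$ for active $i$ and $q_i=1$ for idle $i$. The matrix $V$ equals $(kI-\mathbf 1\mathbf 1^T)/(k-1)$ on the active block and is zero elsewhere.

Consider the vectors that are supported on the active block and whose entries sum to zero. On this subspace $G$ acts as the scalar $c^2k/(k-1)$, which is at most $c<1$ because $f\le k-1$. The orthogonal complement consists of the vectors that are constant on the active block. There $V\preceq\frac{k-\ell}{k-1}I\preceq I$, so the eigenvalues of $G$ on the complement are at most

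$$\|q\|^2+c^2=m-(\ell-1)c^2\le m-(j-1)c^2.$$

The last quantity is at least $1$, because $j\le m$. It therefore bounds every eigenvalue of $G$. By (14),

$$\frac1m\sum_{i\in S}A_i\succeq\frac{\mu(j-1)c^2}{m}I=\frac{j-1}{j}\cdot\frac{\mu}{\kappa^*}I\succeq\gamma I.$$

So $(e,g)$ is admissible, by Claim 1.

**Failure of the filter.** Since $ck=f$,

$$\langle F(g),e\rangle=\mu cf\Big(\frac1k\sum_{i\in\mathcal A}\varphi_i-\frac1f\sum_{i\in\mathcal B}\varphi_i\Big)\le0$$

by the choice of $\mathcal B$. If all active agents have the same weight, then $F(g)$ is a multiple of $\sum_ig_i=\mu c(ck-f)e=0$. ∎

### A.7 Proof of Claim 2

Substitute $b=xa\in[0,x/4]$. The matrix in (6) then has first column $(b,\sqrt3\,b)$ and lower right entry $1-3b^2/(x-b)$. Increasing $x$ enlarges the range of $b$ and does not decrease this entry. So $\kappa^\circ$ is nonincreasing in $x$, and hence in $f/n$.

If $n\le3f$, then $x=1$. We have

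$$
M_1(a)=I-\frac{hh^T}{1-a},\qquad h=(1-a,\,-\sqrt3\,a)^T.\tag{15}
$$

Its eigenvalues are $1$ and

$$\frac{a(1-4a)}{1-a}=7-4(1-a)-\frac3{1-a}.$$

The latter has maximum $7-4\sqrt3$, attained at $a=1-\sqrt3/2\in[0,1/4]$. Thus $\kappa^\circ=7+4\sqrt3$.

If $n>3f$, then $x=f/m<1$ and $\kappa^*=4/x$. The upper left entry gives $\lambda_{\min}(M_x(a))\le x/4$, so $\kappa^\circ\ge\kappa^*$. The matrix $M_x(1/4)$ has trace $1$ and determinant $x(1-x)/4>0$. Its least eigenvalue is therefore at least $x(1-x)/4$. This gives $\kappa^\circ\le\kappa^*/(1-x)=\kappa^*(n-2f)/(n-3f)$. ∎

### A.8 Proof of Theorem 4

Let $a$ attain the maximum in (6), so that $\lambda_{\min}(M_x(a))\ge1/\kappa$. Identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-2}$, and let $\omega=\exp(2\pi\mathrm i/3)$.

If $n\ge3f$, choose disjoint groups $G_0,G_1,G_2$ of $f$ agents each, and call the remaining agents idle. If $n<3f$, partition all the agents into three groups of size at most $f$. For $e=(z,y)$, define a list $g(e)$ by

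$$
g_i(e)=\begin{cases}\mu\,(-2a\,\omega^kz,\ y),&i\in G_k,\\ \mu\,(0,\ y),&i\text{ idle}.\end{cases}\tag{16}
$$

**The pair $(e,g(e))$ is admissible, with $G_0$ faulty.** On $\mathbb C$ use the real orthonormal basis $(z/|z|,\ \mathrm iz/|z|)$, or any orthonormal basis if $z=0$. In this basis let

$$B_\pm=\begin{pmatrix}a&\pm\sqrt3\,a\\ \pm\sqrt3\,a&1-\frac{3a^2}{1-a}\end{pmatrix},\qquad B_0=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

Give the matrix $\mu(B_-\oplus I)$ to the agents of $G_1$, the matrix $\mu(B_+\oplus I)$ to those of $G_2$, and the matrix $\mu(B_0\oplus I)$ to the idle agents. Since $-2\omega=1-\mathrm i\sqrt3$ and $-2\omega^2=1+\mathrm i\sqrt3$, these matrices $A_i$ satisfy $A_ie=g_i(e)$. Both $B_\pm$ have the eigenvalues of (15). As $a\le1/4$, it follows that $0\preceq A_i\preceq\mu I$.

Redundancy needs checking only on the first factor. If $n<3f$, then $x=1$, there are no idle agents, and each of $B_\pm$ already has least eigenvalue at least $1/\kappa$.

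Let $n\ge3f$. Consider $m$ honest agents, of which $n_+$ have block $B_+$ and $n_-$ have block $B_-$. Only $f$ honest agents are omitted, so $n_++n_-\ge f$. Also $n_\pm\le f$. Hence $(n_+,n_-)$ lies in the triangle with vertices $(f,0)$, $(0,f)$ and $(f,f)$. The average block is

$$B_0+\frac{n_+}m(B_+-B_0)+\frac{n_-}m(B_--B_0),$$

which is affine in $(n_+,n_-)$. At the first two vertices this expression is $M_x(a)$, up to the sign of the off-diagonal entries. At the third vertex it is diagonal, with entries $2xa$ and $1-6xa^2/(1-a)\ge1/2$. Both entries are at least $xa\ge\lambda_{\min}(M_x(a))$. Since $\lambda_{\min}$ is concave, it is at least $1/\kappa$ on the whole triangle. This proves admissibility.

**Part (a).** Fix $z\ne0$ and let $g=g(z,0)$. With indices taken modulo $3$, the group $G_{k+l}$ reports $\mu(-2a\,\omega^l(\omega^kz),0)$. The argument above, with the groups relabelled, shows that the same list $g$ is admissible with error $e_k=(\omega^kz,0)$ and faulty group $G_k$, for each $k=0,1,2$. Since $e_0+e_1+e_2=0$, the three numbers $\langle F(g),e_k\rangle$ cannot all be positive.

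**Part (b).** We use standard properties of the degree of a continuous self-map of a sphere [13, Section 2.2]. The degree is an integer, is invariant under homotopy and suspension, and is multiplicative under composition. The identity has degree $1$, and $z\mapsto z^3$ on the circle has degree $3$.

Suppose that $F$ does not stall. For a unit vector $e$ and $s\in[0,1]$, let

$$g^{(s)}(e)=(1-s)\,g(e)+s\,(\mu e,\dots,\mu e).$$

The matrices $(1-s)A_i+s\mu I$ satisfy (4), so $(e,g^{(s)}(e))$ is admissible. Hence

$$\Phi_s(e)=\frac{F(g^{(s)}(e))}{\|F(g^{(s)}(e))\|}$$

is well defined. The list (16) is linear in $e$ and $F$ is continuous, so $\Phi_s$ is a homotopy of self-maps of the unit sphere. By hypothesis $\langle\Phi_1(e),e\rangle>0$, so normalized linear interpolation joins $\Phi_1$ to the identity. Therefore $\deg\Phi_0=1$.

The three groups have equal size, so $g(\omega z,y)$ is a permutation of $g(z,y)$. Thus $\Phi_0(\omega z,y)=\Phi_0(z,y)$. Define a self-map $P$ of the unit sphere by

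$$P(z,y)=\big(z^3/|z|^2,\ y\big)\quad(z\ne0),\qquad P(0,y)=(0,y).$$

This is a continuous surjection between compact Hausdorff spaces, and so it is a quotient map. Its fibres are the sets $\{(\omega^kz,y):k=0,1,2\}$, on which $\Phi_0$ is constant. Hence $\Phi_0=\Psi\circ P$ for a continuous map $\Psi$.

The map $P$ is the $(d-2)$-fold suspension of $z\mapsto z^3$, so it has degree $3$. We obtain $1=\deg\Phi_0=3\deg\Psi$, a contradiction. ∎

### A.9 Proof of Theorem 5

Necessity is Theorem 4(a). Assume $d=2$ and $\kappa<\kappa^\circ$. For a list $g$, let

$$K(g)=\{e\ne0:\ (e,g)\text{ is admissible}\}.$$

If $K(g)$ is nonempty, then Lemma 1(a) shows that $r(g)>0$ and that $r(g)/\mu\le\|e\|\le r(g)/\gamma$ on $K(g)$. The matrices satisfying (4) form a compact set, so $K(g)$ is compact by Claim 1.

**Step 1: the convex hull of $K(g)$ does not contain the origin.** Suppose that it does. By Carathéodory's theorem there are $e_1,e_2,e_3\in K(g)$, possibly with repetition, and positive weights $t_l$ summing to one, such that $\sum_lt_le_l=0$. The three angular gaps between these vectors are each at most $180^\circ$ and sum to $360^\circ$. So two of the vectors, say $e_1$ and $e_2$, make an angle of at least $120^\circ$.

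Let $\mathcal H_l$ be an honest set of size $n-f$ for $e_l$. If an agent $i$ belongs to all three sets, then (2) gives

$$\|g_i\|^2\le\mu\sum_lt_l\langle g_i,e_l\rangle=0.$$

Choose $S\subseteq\mathcal H_1\cap\mathcal H_2$ with $|S|=m$. The agents in $S$ with nonzero reports lie outside $\mathcal H_3$, so there are at most $\min\{f,m\}=xm$ of them. Choose $T\subseteq S$ of size $xm$ containing all these agents, and let $\bar g$ be the average report over $T$.

By (A2) applied to $S$, the vector $\bar g$ has positive inner product with both $e_1$ and $e_2$. It makes an angle of at least $60^\circ$ with one of them, which we call $e$. Let $A_i$ be the matrices given by Claim 1 for $e$. After rescaling and choosing orthonormal coordinates, we may assume that

$$\mu=1,\qquad e=(1,0),\qquad\bar g=(a,b),\qquad b\ge\sqrt3\,a>0 .$$

Let $A$ be the average of $A_i$ over $T$. Its first column is $(a,b)$, and $0\preceq A\preceq I$. From $A^2\preceq A$ we get $4a^2\le a^2+b^2\le a$, so $a\le1/4$. From $\det(I-A)\ge0$ we get

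$$A_{22}\le1-\frac{b^2}{1-a}\le1-\frac{3a^2}{1-a}.$$

For $i\in S\setminus T$, the first row and column of $A_i$ vanish, and the remaining entry is at most $1$. The average $\bar A$ of $A_i$ over $S$ therefore satisfies

$$\bar A_{11}=xa,\qquad\bar A_{12}=xb\ge\sqrt3\,xa,\qquad\bar A_{22}\le1-\frac{3xa^2}{1-a}.$$

The least eigenvalue of a symmetric $2\times2$ matrix cannot increase when a diagonal entry decreases or when the off-diagonal entry grows in absolute value. Hence

$$\lambda_{\min}(\bar A)\le\lambda_{\min}(M_x(a))\le\frac1{\kappa^\circ}<\frac1\kappa,$$

which contradicts (4).

**Step 2: the filter.** Let $F(g)$ be the point of least norm in the convex hull of $K(g)$, and let $F(g)=0$ if $K(g)$ is empty. By the projection inequality and Step 1,

$$
\langle F(g),e\rangle\ge\|F(g)\|^2>0\qquad\text{for all }e\in K(g).\tag{17}
$$

So $F$ is a descent filter. At $w=w^*$ we have $r(g)=0$, so $K(g)$ is empty and the estimate does not move.

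**Step 3: linear convergence.** Consider all tuples $\big(t_l,e_l,\mathcal H_l,(A^l_i)_{i\in\mathcal H_l}\big)_{l=1,2,3}$ with the following properties:

- $(t_1,t_2,t_3)$ is a probability vector, and $1/\mu\le\|e_l\|\le1/\gamma$;
- $|\mathcal H_l|=n-f$, and the matrices $A_i^l$ satisfy (4);
- $A_i^le_l=A_i^{l'}e_{l'}$ whenever $i\in\mathcal H_l\cap\mathcal H_{l'}$.

These tuples form a compact set. In each tuple the three errors are admissible with one common list, so $\sum_lt_le_l\ne0$ by Step 1. Hence $\|\sum_lt_le_l\|\ge c$ for some $c>0$ that depends only on $n,f,\mu,\gamma$.

Now let $e\in K(g)$. By Carathéodory's theorem, $F(g)$ is a convex combination of three points of $K(g)$. Dividing these points by $r(g)$ produces one of the tuples above. Therefore $\|F(g)\|\ge c\,r(g)\ge c\gamma\|e\|$. With (17),

$$\|e-F(g)\|^2\le\|e\|^2-\|F(g)\|^2\le(1-c^2\gamma^2)\|e\|^2 .$$

Projection onto $\mathcal W$ does not increase the error, so (3) converges linearly with $\eta_t=1$. ∎
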